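# Any fixed positive noise gives G-WalkSAT the same large-$K$ threshold, up to an absolute constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations and approximate master equations indicate that the algorithmic threshold of greedy WalkSAT (G-WalkSAT) in random 3-SAT hardly depends on its noise $q$. We prove a large-$K$ form of this statement. For large $K$ and every $q>0$, G-WalkSAT finds a solution in polynomial time at clause densities up to $0.36\cdot 2^K/K$. The same holds for every noisy focused rule that sees only the unsigned graph and the violated clauses. For large $K$ and every $q\ge K^{-1/200}$, G-WalkSAT needs exponential time above $C\,2^K/K$, where $C$ is an absolute constant. In this range of $q$, tuning gains at most a constant factor, and the algorithm misses the clustering transition by a factor of order $\ln K$. Finally, for every $K\ge3$, the completely greedy algorithm ($q=0$) fails at every positive density.

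---

A random $K$-SAT formula has $N$ variables and $M=\alpha N$ clauses. For large $K$, solutions exist up to $\alpha\approx2^K\ln2$, and they split into clusters near $\alpha_d\approx 2^K\ln K/K$ [1, 2]. A specially designed algorithm reaches the latter density to leading order [3]. Much less is known about simple local search, whose dynamics does not satisfy detailed balance.

The basic example is random WalkSAT [4], which flips a random variable of a random violated clause. Statistical physics places its threshold near $2^K/K$ [5, 6]. Barthel, Hartmann and Weigt [6] also studied G-WalkSAT, which makes this move with probability $q$ and otherwise flips the variable lying in the fewest satisfied clauses. For $K=3$ they found that greedy steps raise the threshold only from about $2.7$ to about $2.8$.

Machado, González-García and Mulet [7] mapped the whole phase diagram for $K=3$ and reproduced its weak dependence on $q$ with the Conditional Dynamic Approximation (CDA). They also observed that the algorithm is blocked at $q=0$. In contrast, tuning the noise of Focused Metropolis Search (FMS) takes it beyond $\alpha_d$ [7, 8]. This raises the question of how much tuning can improve G-WalkSAT for longer clauses, where the greedy step has many more variables to choose from.

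The closest rigorous results concern $q=1$. Alekhnovich and Ben-Sasson proved linear running time for $K=3$ and $\alpha<1.63$ [9]. For large $K$, Coja-Oghlan and Frieze proved linear time for $\alpha\le 2^K/(25K)$ [10]. Coja-Oghlan, Haqshenas and Hetterich proved an exponential lower bound above a constant times $2^K\ln^2K/K$ [11].

In this work we place the large-$K$ threshold of G-WalkSAT between two absolute multiples of $2^K/K$, for all $q\in[K^{-1/200},1]$. This range includes dynamics in which almost every step is greedy. Even at $q=1$, the result removes the factor $\ln^2K$ from Ref. [11]. It also raises the constant $1/25$ of Ref. [10] to any number below $1/e$, although with a polynomial rather than linear time bound. The proofs are in the appendixes.

## 1. Exposed clauses

The clauses are independent. Each has $K$ distinct, uniformly chosen variables with independent uniform signs. The *graph* is the formula with its signs erased, and we use the same letter $a$ for a clause and for its set of variables. Variable $i$ lies in $d_i$ clauses, of which $E_i$ are violated by the current assignment. The energy $E$ is the total number of violated clauses. We write

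$$n=N/K,\qquad \alpha=c\,2^K/K,$$

so a random assignment violates about $cn$ clauses.

The parameters $K,\alpha,q$ are fixed as $N\to\infty$. "With high probability" (w.h.p.) refers jointly to the formula and the run. We omit integer parts, which affect none of the estimates.

An algorithm is *focused* if each step selects a violated clause and flips one of its variables. Given an assignment $\sigma$ and a set $F$ of variables, call a clause *exposed* if all its literals that are true under $\sigma$ have their variables in $F$. This notion comes from Ref. [10]. Let $A(\sigma,F)$ be the family of exposed clauses. A run that starts at $\sigma$ and flips only variables of $F$ can violate only clauses of $A(\sigma,F)$.

The next observation controls a run no matter how often it flips the same variable.

**Lemma 1.** *Consider any finite interval of steps of a focused algorithm, with initial assignment $\sigma$ and set of flipped variables $F$. Map each $i\in F$ to the clause selected at the last flip of $i$. This map is injective. In particular, $|F|\le|A(\sigma,F)|$.*

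*Proof.* After the last flip of $i$, the selected clause stays satisfied by $i$. It cannot be selected again in the interval. ∎

## 2. The algorithms

All runs start from a uniformly random assignment $\sigma^0$.

**G-WalkSAT** selects a violated clause uniformly. With probability $q$ it makes a *random step* and flips a uniform variable of the clause. Otherwise it makes a *greedy step* and flips a variable of the clause minimizing $d_i-E_i$, with ties broken uniformly. This is the rule described in the text of Refs. [6, 7]. It differs from versions of WalkSAT [12] that count the clauses a flip would break.

A **blind rule with noise $q$** is more general. It knows the graph and the current assignment, and at each step it is told which clauses are violated. It selects one of them and proposes one of its variables, by any randomized function of the whole history. Then, independently with probability $q$, the proposal is replaced by a uniform variable of the selected clause, and the resulting variable is flipped.

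G-WalkSAT is blind. FMS is not, since it computes the effect of a flip before making it.

## 3. Results

**Theorem 1.** *For every $c_0<1/e$ there is $K_0$ with the following property. If $K\ge K_0$, $\alpha\le c_02^K/K$ and $0<q\le1$, then any blind rule with noise $q$ finds a solution within $N^{3+20\ln(21/q)}$ steps w.h.p.*

*If the rule selects violated clauses uniformly, then for every $\varepsilon>0$ and every sequence $\omega_N\to\infty$ it also reaches $E\le\varepsilon N$ within $\omega_NN$ steps w.h.p.*

Neither the density nor $K_0$ depends on $q$ or on the rule. Flipping $\beta n$ variables blindly exposes at most about $ce^\beta n$ clauses, so Lemma 1 forces $\beta\le ce^\beta$. When $c<1/e$, the run can therefore never reach $\beta=1$. Noise is needed only to solve the sparse subformula to which the run is confined.

Our main result is the lower bound.

**Theorem 2.** *There are absolute constants $C$ and $K_0$ with the following property. Suppose that*

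$$K\ge K_0,\qquad K^{-1/200}\le q\le1,\qquad C\,2^K/K\le\alpha\le2^K .$$

*Then there is $\kappa=\kappa(K,\alpha,q)>0$ such that w.h.p. G-WalkSAT has $E\ge N/K$ throughout its first $e^{\kappa N}$ steps.*

For $\alpha>2^K$ there is w.h.p. no solution to find, by the first moment bound.

The difficulty is to keep $C$ independent of $q$. There are about $1/q$ greedy steps per random step, and each repairs a clause. However, degrees fluctuate on the scale $2^{K/2}$, so a greedy step nearly always flips the variable of lowest degree in its clause. Such steps pass information only from higher degrees to lower ones. As a result, the clauses touching the $n$ variables of lowest degree influence the other variables almost entirely through random steps. That influence is too weak to get those clauses satisfied.

Some noise is necessary, as the simulations of Ref. [7] suggested.

**Theorem 3.** *For every $K\ge3$ and $\alpha>0$ there is $\varepsilon>0$ such that w.h.p. G-WalkSAT with $q=0$ has $E\ge\varepsilon N$ at all times.*

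## 4. Discussion

For each fixed $q>0$ and all sufficiently large $K$, G-WalkSAT is polynomial for $c\le0.36$ and exponential for $c\ge C$. The flat phase diagram of Ref. [7] thus persists at large $K$, up to a constant factor. For large $K$, Theorems 1 and 3 also show that the threshold jumps at $q=0$.

Our constants $C$ and $K_0$ are very large, and Theorems 1 and 2 give no numbers for $K=3$. We do not determine whether the leading constant varies with $q$, and we prove nothing about the accuracy of the CDA itself. The lower bound for $0<q<K^{-1/200}$ remains open. There our argument does not control the rare greedy steps that ignore the order of the degrees.

## Appendix A. Properties of the random formula

In Appendixes A–D, $K$ is large and $\alpha\le2^K$. We set

$$\delta=K^{-1/100},\qquad \Delta=2^{K/10},\qquad \gamma_0=e^{-42},\qquad\gamma_1=K^{-1/10}.$$

Fix $\sigma$ and sets of variables $F,W$. Given its variables, a random clause $a$ is exposed with probability $2^{|a\cap F|-K}$. Hoeffding's bounds for sampling without replacement [13] give, for $z\ge1$,

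$$\mathbb E\,z^{|a\cap F|}\le e^{(z-1)|F|/n},\qquad \Pr\Big(\Big|\frac{|a\cap W|}{K}-\frac{|W|}{N}\Big|\ge\gamma\Big)\le2e^{-2\gamma^2K}.\tag{1}$$

A binomial variable $X$ with mean at most $\mu$ satisfies

$$\Pr(X\ge m)\le(e\mu/m)^m.\tag{2}$$

We also apply Chernoff's bounds to successive trials whose conditional success probabilities are bounded on the relevant side. If such trials stop early, we complete them with independent ones.

**Lemma 2.** *Let $m=\beta n$ with $\beta\le1$. The probability that $m$ given clauses cover fewer than $0.55Km$ variables is at most $(e^{-0.003}\beta^{0.05})^{Km}$. W.h.p. every family of $m\le\delta n$ clauses covers at least $0.55Km$ variables.*

*Proof.* Reveal the $Km$ positions in order. While fewer than $0.55Km$ variables are covered, position $s+1$ repeats an earlier variable with conditional probability at most $\min(s,0.55Km)/N$. These bounds sum to at most $\mu=0.4\beta Km$, and poor coverage needs $x=0.45Km$ repeats. Chernoff's bound $e^{-\mu}(e\mu/x)^x$ and the inequality $1-\beta\le-\ln\beta$ give the first claim.

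There are at most $(eK2^K/\beta)^m$ families of $m$ clauses. For $\beta\le\delta$ the union bound is therefore at most $\beta^m$, and $\sum_{1\le m\le\delta n}(m/n)^m=o(1)$. ∎

Call a set of variables *small* if it has at most $N/\sqrt K$ elements, and *tiny* if it has at most $2^{-K/11}N$. There are fewer than $e^n$ tiny sets.

A clause is a *near-tie* if two of its variables have degrees differing by at most $\Delta$. Let $P(\sigma,H)$ consist of the clauses that are near-ties or meet $H$, and that also have at most $K/1000$ true literals under $\sigma$.

**Lemma 3.** *For $2^K/K\le\alpha\le2^K$, the following hold w.h.p.*

**(a)** *$\sum_id_i^2=O(N)$ and $\max_i d_i\le\ln N$.*

**(b)** *For any family of at least $n$ clauses, let $p$ be the law of a uniform variable of a uniform clause of the family. Then, with $\ln_+=\max(\ln,0)$ and for every set $W$,*

$$\sum_ip(i)\ln_+(Np(i))\le4,\qquad p(W)\le\frac4{\ln(N/|W|)}.$$

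**(c)** *For any two sets of at least $n$ variables, at least $M/4$ clauses meet both.*

**(d)** *$|A(\sigma,F)|\le10N$ for all $\sigma$ and all $F$ with $|F|\le n$.*

**(e)** *Let $\gamma\in\{\gamma_0,\gamma_1\}$. For all $\sigma$, all small $F$ and all $W$, at most $10n/\gamma^2$ clauses $a\in A(\sigma,F)$ satisfy $\big||a\cap W|/K-|W|/N\big|\ge\gamma$.*

**(f)** *For every small $F$, at most $\delta n$ clauses have more than $K/1000$ variables in $F$.*

**(g)** *For every tiny $H$, we have $|P(\sigma,H)|\le200n$ for all $\sigma$, and $|P(\sigma^0,H)|\le\delta n$.*

*Proof.* Part (a) is standard for sparse random hypergraphs.

(b) Put $D(p)=\sum_ip(i)\ln(Np(i))$. An ordered $K$-tuple of variables has probability at most $2N^{-K}$. Hence $m$ given clauses produce a given law $p$ with probability at most $2^me^{-KmD(p)}$. For $m\ge n$ there are at most $2^{Km+N}\le4^{Km}$ possible laws and $(eK2^K)^m$ families. Since $8<e^3$, w.h.p. $D(p)\le3$ for all of them. The claims follow from

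$$\sum_i p(i)\ln_+(Np(i))\le D(p)+1/e,\qquad p(W)\ln(N/|W|)\le D(p)+\ln2 .$$

(c) A clause meets both sets with probability at least $1-2/e>0.264$. The failure probability $e^{-2(0.014)^2M}$ allows a union bound over the $4^N$ pairs.

(d) By Eq. (1) the mean is at most $eN$. Eq. (2) bounds the failure probability by $e^{-3N}$, and there are at most $4^N$ pairs $(\sigma,F)$.

(e) By Cauchy–Schwarz and Eq. (1), a clause is counted with probability at most $2^{-K}\sqrt2\,e^{1.5\sqrt K-\gamma^2K}$. Since $\gamma^2K\ge K^{0.8}$, Eq. (2) bounds the failure probability by $(e^{-\gamma^2K/2})^{10n/\gamma^2}=e^{-5N}$. There are at most $8^N$ triples $(\sigma,F,W)$.

(f) A clause is counted with probability at most $2^KK^{-K/2000}\le8^{-K}$. Eq. (2) gives failure probability at most $2^{-\delta N}$, and there are at most $(e\sqrt K)^{N/\sqrt K}$ small sets.

(g) The degrees of the variables of two given clauses converge jointly to independent copies of $1+\mathrm{Poisson}(\alpha K)$. Each value of this law has probability at most $2^{-K/2}$. A clause is thus a near-tie with probability at most $K^2(2\Delta+1)2^{-K/2}+o(1)$. By Chebyshev's inequality, w.h.p. there are at most $2^{-K/4}M$ near-ties.

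Independently of the graph, a clause has at most $K/1000$ true literals under a fixed $\sigma$ with probability at most $2^{-K+K/80}$. Count such clauses among the near-ties, conditionally on the graph. Separately, count them among the clauses meeting a fixed $H$. Both counts are binomial with mean at most $2^{-K/20}N$.

By Eq. (2), each count reaches a given $m\ge\delta n/2$ with probability at most $2^{-Km/25}$. Taking $m=100n$ allows a union bound over $(\sigma,H)$. Taking $m=\delta n/2$ allows one over $H$ alone, which suffices for the independent assignment $\sigma^0$. ∎

## Appendix B. Success of blind rules

We prove Theorem 1. Let $F_t$ be the set of variables flipped in the first $t$ steps, and let $A_t=A(\sigma^0,F_t)$.

**A uniform bound on exposure.** Fix $\rho\in(ec_0,1)$, put $\varphi(x)=x+x^2$, and define

$$\Lambda(F)=\sum_a\varphi\big(2^{|a\cap F|-K}\big).$$

For fixed $F$ with $|F|\le n$, each summand $Y$ lies in $[0,2]$. By Eq. (1), $\mathbb EY\le e2^{-K}+e^34^{-K}$ and $\mathbb EY^2\le4e^34^{-K}$. With $s=\sqrt K$,

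$$\mathbb Ee^{sY}\le1+s\,\mathbb EY+s^2e^{2s}\,\mathbb EY^2\le\exp\big(se2^{-K}(1+o_K(1))\big),$$

where $o_K(1)\to0$ as $K\to\infty$. Thus $\Lambda(F)>\rho n$ has probability at most $\exp(-\sqrt K\,n(\rho-ec_0-o_K(1)))$. There are at most $(eK)^n$ choices of $F$. So w.h.p. $\Lambda(F)\le\rho n$ for all $F$ with $|F|\le n$.

**The run is confined.** Condition on such a graph and on $\sigma^0$. At time $t$, reveal $A_t$ and the signs of its clauses. These determine the violated clauses, so the next flip uses no other information about signs. The sign patterns of the unexposed clauses therefore remain independent, each uniform among its unexposed patterns.

Suppose a new variable of an unexposed clause $a$ is flipped, and let $x=2^{|a\cap F_t|-K}\le1/2$. The clause becomes exposed with probability

$$\frac{x}{1-x}\le\varphi(2x)-\varphi(x).$$

It follows that $\exp\big(\lambda|A_t|-(e^\lambda-1)\Lambda(F_t)\big)$ is a supermartingale of mean at most one, for any $\lambda>0$. W.h.p. it never exceeds $N$.

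Choose $\lambda$ with $\rho(e^\lambda-1)<\lambda$. Then $|F_t|\le n$ implies $|A_t|\le n-1$ for large $N$. Lemma 1 gives $|F_t|\le n-1$, and hence $|F_{t+1}|\le n$. By induction, w.h.p.

$$|F_t|\le|A_t|\le n\quad\text{for all }t.\tag{3}$$

**The exposed clauses can be peeled.** We claim that w.h.p., for all $F$ with $|F|\le n$, any $m\le n$ clauses of $A(\sigma^0,F)$ cover at least $0.55Km$ variables.

Lemma 2 handles $m\le\delta n$. For larger $m$, fix $F$ and $m$ clauses. By Cauchy–Schwarz, Eq. (1) and Lemma 2, they are all exposed and have poor coverage with probability at most $2^{-Km}e^{1.5m}e^{-0.0015Km}$. There are at most $(2^K/\delta)^m$ families and $(eK)^{m/\delta}$ sets $F$. The union bound succeeds because $\delta^{-1}\ln K=o(K)$.

Call a variable *private* if it occurs in exactly one clause of a family. Coverage $0.55Km$ implies at least $0.1Km$ private variables, so at least $m/20$ clauses have at least $K/20$ private variables each. Remove all such clauses and repeat. This splits $A_t$, as long as Eq. (3) holds, into layers $B_1,\dots,B_h$ with $h\le1+20\ln N$.

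**Running time.** Fix the formula and $\sigma^0$, and stop the run if Eq. (3) fails. We divide the run into phases. At the start of a phase, peel the current $A_t$ and put all unexposed clauses in $B_0$. Let $t_\ell$ be the expected number of steps of the phase that select a clause in $B_0\cup\dots\cup B_\ell$. Truncating the phase makes these numbers finite, and our bounds do not depend on the truncation.

A step at $a\in B_\ell$ flips a variable private to $a$ within $B_\ell\cup\dots\cup B_h$ with probability at least $q/20$. Before $a$ is selected again, a clause of an earlier layer must flip that variable back. Each such flip serves at most one clause of $B_\ell$. Hence $(q/20)(t_\ell-t_{\ell-1})\le N+t_{\ell-1}$, which gives

$$N+t_\ell\le(21/q)^\ell(N+t_0).\tag{4}$$

For the first claim, end a phase whenever $A_t$ grows. Then $t_0=0$ and there are at most $N$ phases. The expected total time is at most $N^2(21/q)^{1+20\ln N}$, and Markov's inequality applies.

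For the second claim, take $\varepsilon<1$ and also stop when $E\le\varepsilon N$. Choose $\ell$ with $(19/20)^\ell\le\varepsilon/4$, so that at most $\varepsilon N/4$ clauses lie beyond layer $\ell$. End a phase when $A_t$ has grown by $\varepsilon'N$, where $\varepsilon'=\varepsilon(q/21)^\ell/4$.

Let $\bar t$ be the expected length of the phase. Uniform selection gives $t_0\le(\varepsilon'/\varepsilon)\bar t$ and $t_\ell\ge3\bar t/4$, so Eq. (4) yields $\bar t\le2(21/q)^\ell N$. There are at most $1+1/\varepsilon'$ phases, and Markov's inequality finishes the proof. ∎

## Appendix C. Greedy steps follow the degrees

We now work under the hypotheses of Theorem 2. Fix a formula and an initial assignment satisfying Lemmas 2 and 3. Stop G-WalkSAT when $E<n$. Every event below concerning an interval of steps includes the requirement that all those steps are carried out.

Before the run stops, Lemma 3(b) applies to the law $p(i)=E_i/(KE)$ of the variable flipped by a random step.

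Order the variables by increasing degree, breaking ties by index, and let $V_u$ consist of the first $uN$. The *owner* of a clause is its first variable in this order. A greedy step is *regular* if it flips the owner of the selected clause, and *irregular* otherwise. A violated clause is *ambiguous* if its owner is not the unique minimizer of $d_i-E_i$ in it. Irregular steps occur only at ambiguous clauses.

A *stretch* is an interval of at most $S=\sqrt K\,n$ steps. Write $\sigma$ for its initial assignment and $F$ for its set of flipped variables, which is small. Let $k_i$ count the clauses containing $i$ that are violated at some time in the stretch, endpoints included. Cutting the stretch into pieces of $n$ steps and using Lemma 3(d), we get

$$\sum_ik_i\le K^2N.\tag{5}$$

Thus $H=\{i:k_i>\Delta\}$ is tiny. An ambiguous clause is exposed, and it is a near-tie or meets $H$. An exposed clause with more than $K/1000$ true literals under $\sigma$ is counted in Lemma 3(f). Therefore

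$$\text{all but }\delta n\text{ of the clauses that are ever ambiguous in the stretch lie in }P(\sigma,H).\tag{6}$$

**Lemma 4.** *Let $\gamma\in\{\gamma_0,\gamma_1\}$. In any stretch, from any assignment, at most $11n/\gamma^2$ variables outside $V_\gamma$ have a greedy last flip.*

*Proof.* By Lemma 1, these last flips select distinct clauses. By Eq. (6) and Lemma 3(g), at most $201n$ of the flips are irregular. The others select exposed clauses disjoint from $V_\gamma$, and Lemma 3(e) allows at most $10n/\gamma^2$ of these. ∎

The worst-case bound of $201n$ ambiguous clauses is too weak for our purpose. The random steps reduce it by a power of $K$.

**Lemma 5.** *For each $t$, the probability that there are more than $2\delta n$ ambiguous clauses at time $t$ is at most $e^{-n}$.*

*Proof.* For $t\le S$ this cannot happen, by Eq. (6) and the bound for $\sigma^0$ in Lemma 3(g).

For $t>S$, condition on the assignment $\sigma$ at time $t-S$ and consider the next $S$ steps. By Eq. (6), the event requires a tiny $H$ and a family $Q\subset P(\sigma,H)$ of $\delta n$ clauses, all violated at time $t$. There are at most $e^n2^{200n}$ possible families $Q$. Fix one, and write $\gamma=\gamma_1$.

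Let $W$ consist of the variables of $Q$ that lie outside $V_\gamma$ and carry no literal of $Q$ that is true under $\sigma$. Lemma 2 gives

$$|W|\ge(0.55-0.001)\delta N-\gamma N\ge\delta N/2.$$

If all of $Q$ is violated at time $t$, each variable of $W$ has been flipped an even number of times. On this event we derive two incompatible bounds on $|W\cap F|$.

Call an exposed clause *typical* if $|a\cap F|\le2\gamma K$ and $|a\cap W|\ge(\delta/2-\gamma)K$. By Lemma 3(e), applied to the sets $F$ and $W$, at most $20K^{0.2}n$ exposed clauses are not typical.

*Upper bound.* The last flip of each variable in $W\cap F$ repeats an earlier flip in the stretch. By Lemmas 4 and 1, at most $31K^{0.2}n$ of these last flips are greedy or select a clause that is not typical.

Each remaining one is a random step that repeats a flip, in a clause with at most $2\gamma K$ previously flipped variables. Every step has conditional probability at most $2\gamma$ of doing this. There are thus at most $4\gamma S=4K^{0.4}n$ such steps, except with probability $e^{-2K^{0.4}n/3}$. Hence $|W\cap F|\le5K^{0.4}n$.

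*Lower bound.* By Lemma 3(b), each step flips a new variable with probability at least $q/2$. So $|F|\ge qS/4$, except with probability $e^{-qS/16}$. By Lemma 1, at least $qS/5$ distinct typical clauses are then selected.

Consequently, at least $qS/5$ steps select a clause with at least $\delta K/3$ variables of $W$ not yet flipped. This property is known before the choice between a random and a greedy step. Each such step therefore flips a new variable of $W$ with conditional probability at least $q\delta/3$. Except with probability $e^{-q^2\delta S/120}$,

$$|W\cap F|\ge q^2\delta S/30\ge K^{0.48}n/30.$$

For large $K$ the two bounds conflict. The probability for our fixed $Q$ is thus at most $3e^{-K^{0.4}n/2}$, and the union bound over $Q$ proves the lemma. ∎

## Appendix D. The energy barrier

Put $R=30/\gamma_0^2$ and $T=Rn/q$, so that $T\le S$. A *window* is an interval of at most $T$ steps. A window leading from $\sigma$ to $\tau$ is *good* if $E\ge n$ before each of its steps and the following hold.

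1. At most $3\delta T$ steps are irregular.
2. The sum of $\ln_+(Np_s(i_s))$ over its random steps is at most $5Rn$. Here $i_s$ is the variable flipped at step $s$, and $p_s$ is the law $p$ just before that step.
3. Outside $V_{\gamma_0}$, the assignments $\tau$ and $\sigma$ differ in at most $3Rn$ variables.

**Lemma 6.** *There is $\kappa_1=\kappa_1(K,\alpha,q)>0$ such that any given window of the run is completed but not good with probability at most $e^{-\kappa_1N}$.*

*Proof.* When at most $2\delta n$ clauses are ambiguous, a step is irregular with probability at most $2\delta$. Lemma 5 and Chernoff's bound give condition 1.

Let $Y_s$ be the summand in condition 2, with $Y_s=0$ for a greedy step. Its conditional mean is at most $4q$ by Lemma 3(b). Since $p_s(i)\le d_i/N$, the conditional mean of $e^{Y_s}$ is at most $1+\sum_i d_i^2/N=O(1)$. For some small $\lambda>0$ independent of $N$, the conditional mean of $e^{\lambda Y_s}$ is therefore at most $e^{4.5q\lambda}$. Condition 2 fails with probability at most $e^{-\lambda Rn/2}$.

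Finally, there are at most $2Rn$ random steps, except with probability $e^{-Rn/3}$. Together with Lemma 4 this gives condition 3. ∎

Let $L=V_{1/K}$ be the first $n$ variables. A clause is *low* if it meets $L$, and *high* otherwise. The next lemma bounds how much a good window can adapt to the signs of the low clauses. Its exponent does not depend on $q$.

**Lemma 7.** *For each $\sigma$ and $t\le T$ there is a measure $\nu_{\sigma,t}$ on assignments, of total mass at most $e^{6Rn}$, that depends on the formula only through the graph and the signs of the high clauses. For every formula satisfying Lemma 3 and every $\tau$,*

$$\Pr(\text{the }t\text{ steps from }\sigma\text{ form a good window ending at }\tau)\le\nu_{\sigma,t}(\tau).$$

*Proof.* Record each step by one of four kinds of symbols:

- "low", for a regular greedy step at a low clause;
- (high, $a$), for a regular greedy step at the high clause $a$;
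- (random, $i$), for a random step flipping $i$;
- (irregular, $i$), for an irregular step flipping $i$.

The owner of a low clause lies in $L$. The record therefore determines the values of all variables outside $L$ at every time. It also determines the violated high clauses and their number $E^{\rm h}$.

A *guess* specifies two further pieces of data. The first is the energy at every $\sqrt N$-th step, as an integer in $[n,M]$. This has $e^{o(N)}$ possibilities. The second is the function $\bar k_i=\max(k_i,K^4)$, for nonnegative integers $k_i$ satisfying Eq. (5). At most $N/K^2$ values exceed $K^4$, so there are at most $(e^2K^6)^{N/K^2}$ such functions. In total there are at most $e^n$ guesses, and each has $\sum_i\bar k_i\le2K^4N$.

Let $\hat E$ be the most recent guessed energy, and put $\zeta=N^{-1/3}$. One step changes $E$ by at most $\ln N$. So the correct guess satisfies $(1-\zeta)\hat E\le E\le(1+\zeta)\hat E$ before every step.

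Given a guess and the preceding symbols, assign weights

$$w(\text{low})=(1-q)\Big(1-\frac{E^{\rm h}}{(1+\zeta)\hat E}\Big),\qquad w(\text{high},a)=\frac{(1-q)\,\mathbf 1[a\text{ violated}]}{(1-\zeta)\hat E},$$

$$w(\text{random},i)=\frac qN,\qquad w(\text{irregular},i)=\frac{\bar k_i}{K^6n}.$$

If $E^{\rm h}>(1+\zeta)\hat E$, set all weights to zero instead. The weights do not involve the signs of low clauses, and they sum to at most $1+3\zeta+2/K\le1+3/K$. The weight of a record is the product of the weights of its symbols. For each guess, the records of length $t$ have total weight at most $e^{3T/K}\le e^n$.

Now take a good window and its correct guess. Compare the probability of each observed symbol, conditional on the full past, with its weight. The ratio is:

- at most $1$ for a regular greedy step;
- equal to $Np_s(i_s)$ for a random step;
- at most $K^6$ for an irregular step, since a flip of $i$ has probability at most $E_i/E\le\bar k_i/n$.

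By conditions 1 and 2, the product of the ratios is at most

$$e^{5Rn}K^{18\delta T}\le e^{(5R+1)n},$$

where we used $\delta/q\le K^{-1/200}$.

For a fixed record, divide the indicator that it occurs by the product of its conditional probabilities. The result has mean at most one. Hence the probability that the window is good, with a given correct guess and a given record, is at most $e^{(5R+1)n}$ times the weight of that record.

Define $\nu_{\sigma,t}(\tau)$ as the sum of these bounds over all guesses and all records whose final values outside $L$ agree with $\tau$. Each record is compatible with $2^n$ assignments. The total mass is therefore at most $e^{(5R+1)n}e^ne^n2^n\le e^{6Rn}$. ∎

**Lemma 8.** *Let $U\supset V_{\gamma_0}$ have at most $2\gamma_0N$ elements. From any $\sigma$, the probability of completing $T$ steps and ending with fewer than $n$ changed variables outside $U$ is at most $e^{-2n}$.*

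*Proof.* Call a random step *fresh* if it flips a variable outside $U$ that has not yet been flipped in the window. The excluded set has at most $3\gamma_0N$ elements, so its $p$-mass is at most $1/10$ by Lemma 3(b).

Except with probability $2e^{-Rn/180}\le e^{-2n}$, there are at least $0.8Rn$ fresh steps and at most $0.2Rn$ other random steps. If the variable of a fresh step is flipped again, its last flip is greedy or is one of these other random steps. By Lemma 4, at least $(0.6R-11/\gamma_0^2)n\ge n$ variables outside $U$ are flipped exactly once. ∎

To cover all $2^N$ starting points, we run many independent windows from each. The idea of using many assignments near a common center comes from Ref. [11], which builds on Refs. [14, 15].

**Lemma 9.** *Let $c\ge C:=40R/\gamma_0$. W.h.p. the formula has the following property. For every $\sigma$, the probability $\pi(\sigma)$ that $T$ steps from $\sigma$ form a good window ending with $E<n$ is at most $e^{-n}$.*

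*Proof.* Put $r=\lfloor\gamma_0K/(3R)\rfloor$, so that $rn\ge\gamma_0N/(4R)$. Given assignments $\tau^1,\dots,\tau^r$, let $D_j$ be the set of variables where $\tau^j$ differs from $\sigma$ while $\tau^1,\dots,\tau^{j-1}$ all agree with $\sigma$. Call the tuple *separated* if $|D_j|\ge n$ for every $j$, and define

$$Z_\sigma=\sum_{\text{separated tuples}}\ \prod_{j=1}^r\nu_{\sigma,T}(\tau^j)\,\mathbf 1[E(\tau^j)<n].$$

Suppose that Lemma 3 holds and $\pi(\sigma)>e^{-n}$. Run $r$ independent windows from $\sigma$, one after another. If the earlier ones are good, their changed variables together with $V_{\gamma_0}$ form a set of size at most $\gamma_0N+3Rnr\le2\gamma_0N$. By Lemma 8, the next window is good, ends with $E<n$ and has $|D_j|\ge n$ with probability at least $e^{-n}-e^{-2n}\ge e^{-2n}$. Lemma 7 then gives

$$Z_\sigma\ge e^{-2rn}.\tag{7}$$

We show that Eq. (7) is unlikely. Condition only on a graph satisfying Lemma 3(c) and on the signs of the high clauses. This fixes $\nu_{\sigma,T}$, and the signs of the low clauses remain independent and uniform.

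Fix a separated tuple. For each clause $a$, the restrictions to $a$ of those $\tau^j$ with $a\cap D_j\ne\emptyset$ are distinct. A low clause $a$ is thus violated by some member of the tuple with probability at least $2^{-K}\#\{j:a\cap D_j\neq\emptyset\}$. By Lemma 3(c), applied to $L$ and each $D_j$, these probabilities sum to at least $rcn/5$.

The events are independent across clauses. If $X$ counts those that occur, then $X\le\sum_jE(\tau^j)$, so

$$\Pr\big(E(\tau^j)<n\text{ for all }j\big)\le e^{rn}\,\mathbb Ee^{-X}\le e^{rn-(1-1/e)rcn/5}\le e^{rn(1-c/8)}.\tag{8}$$

Hence $\mathbb EZ_\sigma\le e^{rn(6R+1-c/8)}$. By Markov's inequality, Eq. (7) has probability at most $e^{rn(6R+3-c/8)}\le e^{-N}$. A union bound over $\sigma$ completes the proof. ∎

**Proof of Theorem 2.** Let $t_*$ be the first time with $E<n$.

First consider $t\le T$. The assignment $\sigma^0$ is independent of the formula, and by Lemma 3(c) there are at least $M/4$ low clauses. Under the conditioning used for Eq. (8), the same calculation gives $\Pr(E(\tau)<n)\le e^{n(1-c/8)}$ for each fixed $\tau$. Sum this against $\nu_{\sigma^0,t}$. By Lemma 7, the probability that Lemma 3 holds, $t_*=t$, and the first $t$ steps form a good window is at most $e^{n(6R+1-c/8)}$. Summing over $t\le T$ and using Lemma 6 shows that $t_*>T$ w.h.p.

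Now fix a formula and an initial assignment satisfying Lemmas 2, 3 and 9. If $t_*=t>T$, the preceding $T$ steps form a completed window ending with $E<n$. It is either not good, or of the kind bounded in Lemma 9. Lemma 6 and the Markov property give

$$\Pr(t_*=t)\le e^{-\kappa_1N}+e^{-n}.$$

Summing over $t\le e^{\kappa N}$, with $\kappa=\tfrac12\min(\kappa_1,1/K)$, proves the theorem. ∎

## Appendix E. Failure without noise

We prove Theorem 3 with a finite tree. A central variable $x$ lies in exactly two clauses $a$ and $b$, with opposite signs. Every other variable of $a$ and $b$ lies in two further clauses, whose remaining variables are leaves. Suppose that initially every leaf literal is true, and every literal of $a$ and $b$ other than those of $x$ is false.

The outer clauses are never violated, because a leaf can be flipped only after its clause is violated. Exactly one of $a$ and $b$ is violated. In that clause, $x$ belongs to one satisfied clause and every other variable belongs to two. A greedy step must flip $x$, which exchanges the roles of $a$ and $b$. The tree therefore keeps one violated clause forever.

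For any $\alpha>0$, the number of connected components of the formula that have this shape, with these signs and initial values, has mean $(b_0+o(1))N$ for some $b_0=b_0(K,\alpha)>0$. By the standard count of tree components, its variance is $o(N^2)$. W.h.p. there are at least $b_0N/2$ such components, so $E\ge b_0N/2$ at all times. ∎
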